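# Limits of robust signal processing in nonparametric autoregression: adaptation needs eight-wise independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a periodic Lipschitz signal in a stable nonparametric autoregression started at zero. The noise variables are identically distributed and sub-Gaussian, but only every $q$ of them are assumed independent. The smallest remainder in an oracle inequality for the robust quadratic risk over the Pinsker weights has order $1$ for $q\le3$ and order $n^{-2/3}$ for $4\le q\le7$. For $q\ge8$ a sharp oracle inequality holds. We also consider all estimators that are asymptotically no worse, under Gaussian white noise, than a weighted least squares estimate of order at least two. At every smooth interior signal, the best ratio of their robust risk to the white noise risk of that estimate equals $\infty$, $1$ and $0$ in the same three ranges of $q$.

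## 1. Introduction

Let the observations follow the nonparametric autoregression

$$y_k=S(t_k)y_{k-1}+\varepsilon_k,\qquad t_k=k/n,\quad 1\le k\le n,\quad y_0=0. \tag{1}$$

The unknown signal $S$ belongs to the set $\Theta$ of 1-periodic $C^1$ functions with $|S|_*\le\rho$ and $|S'|_*\le L$. Here $|\cdot|_*$ is the supremum norm, and $0<\rho<1$ and $L>0$ are fixed. A signal is called *interior* if both inequalities are strict. The variables $\varepsilon_k$ have a common density $p$ from the class $\mathcal P$ of [2]: the mean is zero, the variance is one, and $\int x^{2j}p(x)dx\le\varsigma^j(2j-1)!!$ for all $j\ge1$, with $\varsigma\ge1$ fixed.

For independent noise the problem is well understood. Minimax rates are given in [4]. Arkoun, Brua and Pergamenshchikov proved sharp oracle inequalities [2] and showed that their procedure attains the Pinsker constant adaptively [3]. Pchelintsev and Povzun [1] added a Stein shrinkage step to improve the weighted least squares estimates (LSE). Their oracle inequality has remainder $U_n/(\delta n)$ with $U_n=n^{o(1)}$. They describe the noise only as identically distributed, but they use the results of [2], where it is independent.

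Our aim is to find how much independence such results need. It is known that $q$-wise independence does not imply the central limit theorem [5]. In the white noise model, adaptation is tied to superefficiency at every signal [6], and it fails for coordinatewise rules [7]. We show that under seven-wise independence both properties fail for all estimators, and that eight-wise independence restores them. We know of no earlier lower bounds of this kind for model (1).

Let $\mathcal Q_q$ be the set of laws of $(\varepsilon_1,\dots,\varepsilon_n)$ with a common marginal density in $\mathcal P$, under which every $q$ coordinates are independent. Accuracy is measured by the robust risk

$$R_q(\tilde S,S)=\sup_{Q\in\mathcal Q_q}E_{Q,S}\|\tilde S-S\|^2,\qquad \|S\|^2=\int_0^1S^2(t)dt. \tag{2}$$

We write $R_G$ for the risk under independent $N(0,1)$ noise, so that $R_G\le R_{q+1}\le R_q$.

Below, $(\cdot,\cdot)$ is the scalar product of $L_2[0,1]$, $|\cdot|$ is the Euclidean norm, and $\|X\|_s=(E|X|^s)^{1/s}$. The constants $c,C>0$ depend only on quantities declared fixed.

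## 2. Limits of the improved estimation method

We pass to a regression scheme on $m=[\sqrt n]$ points $z_i=i/m$, as in [1, 2], but without stopping times. Let $K_i=\{k:z_{i-1}<t_k\le z_i\}$, let $N_i$ be its size, and put

$$A_i=\frac1{N_i}\sum_{k\in K_i}y_{k-1}^2,\qquad \Gamma_i=\frac1{N_i}\sum_{k\in K_i}y_{k-1}y_k,\qquad Y_i=\frac{\Gamma_i}{\max(A_i,1/2)}.$$

A vector $(f_i)_{i\le m}$ is identified with the step function $f$ equal to $f_i$ on $(z_{i-1},z_i]$.

Let $(\phi_j)_{j\ge1}$ be the trigonometric basis, in which $\phi_j$ has frequency $[j/2]$. Let $P_T$ be the projection on its first $T$ elements, and write $w\circ f=\sum_jw_j(f,\phi_j)\phi_j$. The weighted LSE is $\hat S_\lambda=\lambda\circ Y$, with the Pinsker weights of [1, 2]:

$$\lambda_j=1_{\{j\le d\}}+\big(1-(j/\omega)^\beta\big)1_{\{d<j\le\omega\}},\qquad \omega=\Big(\frac{(\beta+1)(2\beta+1)rn}{\pi^{2\beta}\beta}\Big)^{1/(2\beta+1)},$$

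where $d=2+[\ln n]$. The family $\Lambda$ corresponds to the integers $1\le\beta\le\beta_0+\sqrt{\ln(n+1)}$, with $\beta_0\ge0$ fixed, and to $r=i/\ln(n+1)$, $1\le i\le\ln^2(n+1)$. For large $n$,

$$\operatorname{card}\Lambda\le\ln^3n,\quad e^{\sqrt{\ln n}/3}\le\omega\le C(n\ln n)^{1/3},\quad \min_\Lambda\omega=n^{o(1)},\quad \omega/4\le|\lambda|^2\le\omega. \tag{3}$$

Define

$$\mathcal E(\lambda,S)=\|(1-\lambda)\circ S\|^2+\gamma(S)\frac{|\lambda|^2}{n},\qquad \gamma(S)=1-\|S\|^2 .$$

**Proposition 2.1** *As $n\to\infty$, $E_{Q,S}\|\hat S_\lambda-S\|^2/\mathcal E(\lambda,S)\to1$ uniformly in $\lambda\in\Lambda$, $S\in\Theta$ and $Q\in\mathcal Q_8$.*

In particular, $\mathcal E$ is the leading term of the risk of the LSE under independent noise.

Now fix an integer $\beta\ge2$ and $r>0$. Let $\lambda\in\Lambda$ have parameters $(\beta,r_n)$ with $r_n\to r$. Call a sequence of estimators $\tilde S_n$ *safe* if

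$$\limsup_{n\to\infty}\ \sup_{S\in\Theta}\frac{R_G(\tilde S_n,S)}{\mathcal E(\lambda,S)}\le1 .$$

Every estimator that dominates $\hat S_\lambda$ under Gaussian white noise is safe. The best possible improvement at a signal $S_0$ is

$$\mathcal I_q(S_0)=\inf_{(\tilde S_n)\text{ safe}}\ \limsup_{n\to\infty}\frac{R_q(\tilde S_n,S_0)}{\mathcal E(\lambda,S_0)} .$$

The estimator in this infimum may be designed for the given $S_0$.

**Theorem 2.2** *Let $S_0\in\Theta$ be interior, with $S_0^{(\beta)}\in L_2$. Then*

$$\mathcal I_q(S_0)=\begin{cases}\infty,&q\le3,\\ 1,&4\le q\le7,\\ 0,&q\ge8.\end{cases}$$

*The lower bounds hold with $\liminf$ in place of $\limsup$, and they use only noise with $N(0,1)$ marginals.*

Thus for $q\le7$ no safe shrinkage rule gives a first-order gain, even at its own shrinkage target. For $q\ge8$ the gain is unbounded.

## 3. Model selection procedure

Put $\hat\gamma=1-\|Y\|^2$ and

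$$J(\lambda)=\sum_j(\lambda_j^2-2\lambda_j)(Y,\phi_j)^2+\frac{2\hat\gamma}{n}\sum_j\lambda_j,\qquad \hat\lambda=\arg\min_{\lambda\in\Lambda}J(\lambda),\qquad \hat S_*=\hat S_{\hat\lambda}.$$

**Theorem 3.1** *For all large $n$, all $S\in\Theta$ and all $0<\delta<1$,*

$$R_8(\hat S_*,S)\le(1+\delta)\min_{\lambda\in\Lambda}\mathcal E(\lambda,S)+\frac{C\ln^4n}{\delta n}.$$

*Consequently $R_8(\hat S_*,S)\le(1+o(1))\min_\Lambda\mathcal E(\lambda,S)$ uniformly on $\Theta$.*

To see whether another procedure could work with less independence, define the smallest possible remainder

$$U_n(q,K)=n\,\inf_{\tilde S}\ \sup_{S\in\Theta}\Big(R_q(\tilde S,S)-K\min_{\lambda\in\Lambda}\mathcal E(\lambda,S)\Big)_+ ,$$

where the infimum is over all estimators.

**Theorem 3.2** *Fix $K>1$. As $n\to\infty$, $U_n(q,K)\asymp n$ for $q\le3$, and $U_n(q,K)\asymp n^{1/3}$ for $4\le q\le7$. For $q\ge8$, $U_n(q,K)=0$ for all large $n$.*

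So the condition $U_n=n^{o(1)}$ can be met if and only if $q\ge8$, however large the leading constant is.

In the middle range the usual rates survive, but only for known smoothness. Let $W_{\beta,r}=\{S\in\Theta:\|S^{(\beta)}\|\le r\}$ and

$$\check S_T=\frac{P_T\Gamma}{\max(P_TA,1)}.$$

**Theorem 3.3** *Fix an integer $\beta\ge2$ and $r>0$, and let $n^{-2\beta/(2\beta+1)}\le v_n=o(n^{-2/3})$.*

*(i) If $\sup_{W_{\beta,r}}R_G(\tilde S_n,S)\le v_n$, then for every interior $S_0$ with $\|S_0^{(\beta)}\|<r$ and all large $n$,*

$$R_7(\tilde S_n,S_0)\ge c\,v_n^{-1/(2\beta)}/n .$$

*(ii) For $T=[v_n^{-1/(2\beta)}]$ we have $\sup_{W_{\beta,r}}R_4(\check S_T,S)\le Cv_n$. Moreover, $R_4(\check S_T,S_0)=O(v_n^{-1/(2\beta)}/n)$ for each infinitely differentiable $S_0\in\Theta$.*

In particular, for $q\le7$ an estimator with the rate $n^{-2\beta/(2\beta+1)}$ on $W_{\beta,r}$ has no better robust rate at any of the signals in (i), including $S_0=0$.

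## 4. Least favourable noise

We use Whittle's inequality [8]. For independent centred $\varepsilon_k$, a real matrix $(a_{jk})$ and $s\ge2$,

$$\Big\|\sum a_{jk}(\varepsilon_j\varepsilon_k-E\varepsilon_j\varepsilon_k)\Big\|_s\le C_s\Big(\sum a_{jk}^2\Big)^{1/2}\max_k\|\varepsilon_k\|_{2s}^2 .$$

**Lemma 4.1** *Let the noise be independent with density in $\mathcal P$, let $S\in\Theta$, and put $V=1/(1-S^2)$. Then $|Ey_{k-1}^2-V(t_k)|\le C(n^{-1}+\rho^{2k})$, and for $u\in\mathbb R^n$,*

$$\Big\|\sum u_k(y_{k-1}^2-Ey_{k-1}^2)\Big\|_8+\Big\|\sum u_ky_{k-1}\varepsilon_k\Big\|_8\le C|u| .$$

*The same holds for the process restarted from zero at time $k_0$, with $\rho^{2(k-k_0)}$ in place of $\rho^{2k}$.*

*Proof.* The first bound follows from $Ey_k^2-V(t_k)=S^2(t_k)(Ey_{k-1}^2-V(t_k))$ and the Lipschitz property of $V$. The linear map $\varepsilon\mapsto y$ has norm at most $1/(1-\rho)$. Hence both sums are centred quadratic forms whose matrices have Frobenius norm at most $C|u|$. ∎

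The next lemma is a variant of the duality argument of O'Donnell and Zhao [9]. For functions on $\{-1,1\}^N$ with the uniform measure, write $f\equiv g$ if their Walsh coefficients of orders $0,\dots,7$ coincide. This relation is preserved by sums, and by products of functions of disjoint groups of variables.

**Lemma 4.2** *There is a Borel map $\mathcal T$ on real functions such that $\mathcal Tf\equiv f$ and $|\mathcal Tf|_*\le3^7\|f\|_2$.*

*Proof.* For $h$ of degree at most 7, Bonami's inequality gives $\|h\|_4\le3^{7/2}\|h\|_2$ [10, Chapter 9]. Since $\|h\|_2^3\le\|h\|_1\|h\|_4^2$, we get $\|h\|_2\le3^7\|h\|_1$. So the functional $h\mapsto Efh$ has norm at most $3^7\|f\|_2$ on this subspace of $L_1$. A Hahn–Banach extension is represented by a function with the required properties. The lexicographically smallest such function is a Borel choice. ∎

We now hide many alternative signals inside the noise, as mixture components of small weight. This device is familiar from contamination models [11]. The difficulty here is to keep every seven noise variables exactly independent.

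Fix $S_0\in\Theta$, $0<\delta<1$ and orthonormal functions $\psi_1,\dots,\psi_D\in C_c^\infty(0,1)$. For an integer $B$, a number $\mu\ge1$ and $\zeta\in\{-1,1\}^B$, put

$$\psi_{b,l}(t)=\sqrt B\,\psi_l(Bt-b+1),\qquad \sigma_b^2=1-S_0^2(b/B),\qquad h_{l,\zeta}=\frac{\mu}{\sqrt n}\sum_{b=1}^B\zeta_b\sigma_b\psi_{b,l}.$$

Then, for each fixed $j\ge0$,

$$a^2:=\|h_{l,\zeta}\|^2=\frac{\mu^2}{n}\sum_b\sigma_b^2,\qquad \|h_{l,\zeta}^{(j)}\|=aB^j\|\psi_l^{(j)}\|,\qquad |h_{l,\zeta}^{(j)}|_*\le CaB^j. \tag{4}$$

Let $\bar E_l$ be the expectation under Gaussian white noise and the signal $S_0+h_{l,\zeta}$, averaged over $\zeta$.

**Proposition 4.3** *There is $\kappa>0$ with the following property. If $B\ge1/\kappa$ and $\mu^2B\le\kappa n^{1/3}$, then there are $Q\in\mathcal Q_7$ and $Q'\in\mathcal Q_3$ with $N(0,1)$ marginals such that, for every statistic $0\le f\le1$,*

$$E_{Q,S_0}f\ge\frac{1-\delta}{\mu^2+D}\sum_{l=1}^D(\bar E_lf-\delta)_+,\qquad E_{Q',S_0}f\ge\bar E_1f-\delta .$$

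*Proof.* We take $\kappa$ small. The constants below do not depend on $\kappa,\mu,B,n,\zeta$. The residuals $x_k=y_k-S_0(t_k)y_{k-1}$ determine the observations, and they equal the noise when the signal is $S_0$. Expectations and densities refer to the standard Gaussian law of $x$ unless stated otherwise.

*Step 1. Local scores.* Cell $b$ is the set $\{k:(b-1)/B<t_k\le b/B\}$. Let $\ell=\lceil n^{1/3}\rceil$, and divide each cell into segments $I=\{k_0+1,\dots,k_1\}$ of length between $\ell$ and $2\ell$. On each segment put $\tilde y_{k_0}=0$ and $\tilde y_k=S_0(t_k)\tilde y_{k-1}+x_k$. For $I$ in cell $b$, written $I\subset b$, define $\xi_I\in\mathbb R^D$ by

$$\xi_{I,l}=\frac{\sigma_b}{\sqrt n}\sum_{k\in I}\psi_{b,l}(t_k)\tilde y_{k-1}x_k .$$

Put $v=B\ell/n$ and $s=\mu^2v$. A cell has at most $2/v$ segments, there are at most $n/\ell$ segments in all, and

$$v\le s\le2\kappa n^{-1/3},\qquad Bv+(n/\ell)s^2\le6\kappa^2. \tag{5}$$

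The vectors $\xi_I$ are independent and centred. By Lemma 4.1,

$$\|\xi_I\|_8\le C\sqrt v,\qquad \sum_{I\subset b}\operatorname{Cov}\xi_I=\mathrm{Id}+O(1/B+1/\ell+B/n)=\mathrm{Id}+O(\kappa). \tag{6}$$

For fixed magnitudes $(|x_k|)$, we regard all variables as functions of the signs of the $x_k$. The relation $\equiv$ and the map $\mathcal T$ are applied in this sense, and $\|\cdot\|_\circ$ is the conditional $L_2$ norm.

Each $\xi_{I,l}$ is a combination of products $x_jx_k$ with $j<k$ in $I$. Hence, in

$$\Pi_b(z)=\prod_{I\subset b}(1+z\cdot\xi_I),\qquad z\in\mathbb C^D,$$

the terms of degree $j$ in $z$ have Walsh order exactly $2j$. Put $H_{b,l}=\sum_{I<I'}\xi_{I,l}\xi_{I',l}$, where the sum is over pairs of segments of cell $b$. With $e_l$ the $l$-th unit vector,

$$\tfrac12\big(\Pi_b(\mu e_l)+\Pi_b(-\mu e_l)\big)\equiv1+\mu^2H_{b,l}. \tag{7}$$

*Step 2. A compensating component.* Let $Z\sim N(0,1)$. There is a finite sum of cosines $w$ with

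$$\inf w>0,\qquad Ew(Z)=1,\qquad EZ^2w(Z)=\delta .$$

Indeed, $\cos^{2j}(\tau z/\sqrt j)\to e^{-\tau^2z^2}$ boundedly as $j\to\infty$. For large $\tau$ and $j$, the normalized function therefore has second moment below $\delta$. A suitable mixture with the constant 1 gives $w$.

Write $\prod_lw(z_l)=\sum_u\nu_ue^{\mathrm iu\cdot z+|u|^2/2}$. This is a finite sum with real coefficients $\nu_u=\nu_{-u}$. The moment conditions give $\sum\nu_u=1$ and $\sum\nu_uuu^\top=(1-\delta)\mathrm{Id}$. Hence

$$F_b:=\sum_u\nu_u\Pi_b(\mathrm iu)\equiv1-(1-\delta)\sum_lH_{b,l}. \tag{8}$$

We compare $F_b$ with the real function

$$W_b=\sum_u\nu_u\prod_{I\subset b}\frac{e^{\mathrm iu\cdot\xi_I}}{Ee^{\mathrm iu\cdot\xi_I}} .$$

By (6) and Taylor's formula, $\prod_{I\subset b}Ee^{\mathrm iu\cdot\xi_I}=e^{-|u|^2/2}+O(\sqrt\kappa)$. So $W_b$ is uniformly within $O(\sqrt\kappa)$ of $\prod_lw(\sum_{I\subset b}\xi_{I,l})$. Thus $W_b\ge w_*$ for a constant $w_*>0$.

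Fix $u$. Let $X_j$ and $X_j'$ be the $j$-th factors of $\Pi_b(\mathrm iu)$ and of the corresponding product in $W_b$. These pairs are independent, both entries have mean 1, and

$$E|X_j-1|^2+E|X_j'-1|^2\le Cv,\qquad E|X_j-X_j'|^2\le Cv^2 .$$

The martingale $\Delta_j=\prod_{i\le j}X_i-\prod_{i\le j}X_i'$ has increments $\Delta_{j-1}(X_j-1)+(X_j-X_j')\prod_{i<j}X_i'$. Therefore

$$E|\Delta_j|^2\le(1+Cv)E|\Delta_{j-1}|^2+Cv^2(1+Cv)^j .$$

Since $j\le2/v$, it follows that $E(F_b-W_b)^2\le Cv$.

*Step 3. Positivity and exact independence.* Put $F_{I,l,\pm}=1\pm\mu\xi_{I,l}$ and $W_{I,l,\pm}=\max(F_{I,l,\pm},1/2)$. Their difference is at most $\mu^2\xi_{I,l}^2$ in absolute value, so its second moment is at most $Cs^2$.

For each of these pairs $(F,W)$, and for each pair $(F_b,W_b)$, define

$$\tilde F=W+\mathcal T(F-W),$$

where $\mathcal T$ acts on the signs of the corresponding segment or cell. Then $\tilde F\equiv F$.

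Let $\mathcal G$ be the event that $3^7\|F-W\|_\circ$ is at most $1/2$ for all segment pairs and at most $w_*$ for all cell pairs. This event depends only on the magnitudes, and on it every $\tilde F$ is nonnegative. By Markov's inequality and (5), $P(\mathcal G^c)\le C\kappa^2$. On $\mathcal G$ put

$$\Phi_0=\prod_b\tilde F_b,\qquad \Phi_{l,\zeta}=\prod_b\prod_{I\subset b}\tilde F_{I,l,\zeta_b},\qquad \Phi_l=2^{-B}\sum_\zeta\Phi_{l,\zeta},$$

and off $\mathcal G$ set all these functions equal to 1. They have conditional mean 1, so they are probability densities.

Let $H_l=\sum_bH_{b,l}$. A product of two terms $H_{b,l}$ from different cells has order 8. So (7) and (8) give, on $\mathcal G$,

$$\Phi_l\equiv1+\mu^2H_l,\qquad \Phi_0\equiv1-(1-\delta)\sum_lH_l .$$

With $\pi_0=(1-\delta)/(\mu^2+(1-\delta)D)$ we obtain

$$\Phi:=(1-D\pi_0)\Phi_0+\pi_0\sum_{l=1}^D\Phi_l\equiv1 .$$

Let $Q$ have density $\Phi$. Under $Q$ the magnitudes keep their joint law, and given the magnitudes any seven signs are uniform. Hence any seven coordinates are independent $N(0,1)$ variables. Since $H_1$ has order 4, the law $Q'$ with density $\Phi_1$ has the same property for three coordinates.

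*Step 4. Comparison with the alternatives.* Fix $l$ and $\zeta$, and write $h=h_{l,\zeta}$. It remains to show that $\Phi_{l,\zeta}$ is within $C\sqrt\kappa$, in total variation, of the law $P_h$ of $x$ under the signal $S_0+h$ and Gaussian white noise.

For $I\subset b$ put

$$X=\zeta_b\mu\xi_{I,l},\qquad \Omega=\sum_{k\in I}h^2(t_k)\tilde y_{k-1}^2,\qquad L_I=e^{X-\Omega/2}.$$

Under $P_h$, the conditional law of $x_k$ given the past is $N(h(t_k)y_{k-1},1)$. Under the density $\prod_IL_I$ it is $N(h(t_k)\tilde y_{k-1},1)$. We have $|y_{k-1}-\tilde y_{k-1}|\le\rho^{k-1-k_0}|y_{k_0}|$. Also $E_{P_h}y_{k_0}^2\le C$, because $|S_0+h|_*\le(1+\rho)/2$. So the Kullback–Leibler divergence of $P_h$ from $\prod_IL_I$ is at most $C|h|_*^2n/\ell\le C\kappa$.

Next, $\|X\|_8\le C\sqrt s$ and $\|\Omega\|_8\le Cs$. Moreover $Ee^{2X}\le C$, since $X$ is a centred Gaussian quadratic form with small variance. The inequality $|e^z-1-z|\le z^2(1+e^z)$ now gives

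$$\|\sqrt{L_I}-1-X/2\|_2\le Cs .$$

Let $F_I^*$ equal $\tilde F_{I,l,\zeta_b}$ when this segment pair satisfies its condition in $\mathcal G$, and equal 1 otherwise. This is a probability density on the segment. The exceptional event has probability at most $Cs^2$. So Lemma 4.2 and the Cauchy–Schwarz inequality give $\|F_I^*-1-X\|_2\le Cs$.

For every $z\ge0$ we have $|\sqrt z-1-X/2|\le2|z-1-X|+2X^2$, as one checks separately for $X\ge-1$ and $X<-1$. Consequently

$$E\big(\sqrt{L_I}-\sqrt{F_I^*}\big)^2\le Cs^2 .$$

Squared Hellinger distances are subadditive over products. By (5), the densities $\prod L_I$ and $\prod F_I^*$ are thus within $C\kappa$ in total variation. Finally, $\prod F_I^*=\Phi_{l,\zeta}$ on $\mathcal G$, and both give $\mathcal G^c$ probability at most $C\kappa^2$. Pinsker's inequality and a choice of $\kappa$ with $C\sqrt\kappa\le\delta$ complete the proof. ∎

**Corollary 4.4** *Under the conditions of Proposition 4.3, suppose that $2^{-B}\sum_\zeta R_G(\tilde S,S_0+h_{l,\zeta})\le\alpha_l^2a^2$ for $l\le D$, where $\alpha_l\ge0$. Then*

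$$R_7(\tilde S,S_0)\ge\frac{(1-\delta)a^2}{\mu^2+D}\sum_l\big((1-\alpha_l)_+^2-\delta\big),\qquad R_3(\tilde S,S_0)\ge a^2\big((1-\alpha_1)_+^2-\delta\big). \tag{9}$$

*In particular, for $D=1$, $\delta=1/8$ and $\alpha_1=1/2$,*

$$R_7(\tilde S,S_0)\ge(1-\rho^2)B/(20n). \tag{10}$$

*Proof.* Take $f=\min(1,\|\tilde S-S_0\|^2/a^2)$. The triangle inequality gives $\sqrt f\ge1-\|\tilde S-S_0-h_{l,\zeta}\|/a$. Hence $\bar E_lf\ge(1-\alpha_l)_+^2$. ∎

For $q\le3$, even two constant signals cannot be told apart reliably. The last part of the next proof adapts the correction by mixtures from [12].

**Proposition 4.5** *Let $a_0=\min(\rho,1/12)$. For every $n$ and every estimator, $\max_\pm R_3(\tilde S,\pm a_0)\ge c$.*

*Proof.* Consider the Markov chain

$$X_k=(1-a_0|X_{k-1}|)u_k,$$

where the $u_k$ are independent and uniform on $[-1,1]$. Its transition density is at least $1/2$ on $[-1+a_0,1-a_0]$ and at most $1/(2(1-a_0))\le1$. By Doeblin's condition it has a stationary law, which is symmetric. The total variation distance to that law after $j$ steps is at most $a_0^j$.

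Take $(X_k)_{k\ge1}$ stationary, set $X_0=0$, fix a sign, and put $e_k=X_k\mp a_0X_{k-1}\in[-1,1]$. For $k\ge2$ the $e_k$ have a common symmetric density $p$, and

$$1/4\le p\le1/(2(1-a_0))\quad\text{on }[-1,1].$$

For the lower bound, note that the conditional law of $e_k$ is uniform on an interval containing $[0,1]$ or $[-1,0]$, according to the sign of $X_{k-1}$.

The upper bound gives $\sigma^2:=Ee_2^2\ge(1-a_0)^2/3$ and, for $j\ge2$,

$$E(e_2/\sigma)^{2j}\le\frac{3^j}{(2j+1)(1-a_0)^{2j+1}}\le(2j-1)!! .$$

So the density of $e_2/\sigma$ belongs to $\mathcal P$.

For $|I|\le3$, let $r_I\le4^3$ be the density of $(e_k)_{k\in I}$ with respect to $p^{\otimes I}$. Put $f_I=\sum_{J\subset I}(-1)^{|I\setminus J|}r_J$. Then $r_I=\sum_{J\subset I}f_J$, and $f_I$ has $p$-mean zero in each of its variables.

If $J_2$ lies at least $g$ steps to the right of $J_1$, the Doeblin bound gives $|r_{J_1\cup J_2}-r_{J_1}r_{J_2}|_*\le Ca_0^g$. Also $r_{\{k\}}=1$ for $k\ge2$. Suppose that some $k\ge2$ in $I$ is at distance at least $g$ from the other elements. Pairing $J$ with $J\cup\{k\}$ in the definition of $f_I$ then gives $|f_I|_*\le Ca_0^g$. With $I'=I\setminus\{1\}$, we obtain

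$$f_{\{k\}}=0\ \ (k\ge2),\qquad |f_{\{1,k\}}|_*\le Ca_0^k,\qquad |f_I|_*\le Ca_0^{\operatorname{diam}(I')/2}\ \ (|I'|\ge2).$$

Group the sets with $|I'|\ge2$ by the translation class of $I'$ and by whether $1\in I$. A translate meets at most six other translates. So each group splits into seven families in which the sets $I'$ are disjoint. Let $\{1\}$ and each $\{1,k\}$ form families of their own.

For a family $\mathcal F$ put $b_{\mathcal F}=\max_{I\in\mathcal F}|f_I|_*$, and omit empty families and those with $b_{\mathcal F}=0$. There are at most $g+1$ groups of diameter $g$, so $b_*=\sum b_{\mathcal F}\le C$.

The function $G_{\mathcal F}=\prod_{I\in\mathcal F}(1-f_I/b_{\mathcal F})$ is nonnegative. Its marginal on a set $J$ with $|J|\le3$ is

$$1-b_{\mathcal F}^{-1}\sum_{I\in\mathcal F,\,I\subset J}f_I .$$

Indeed, a product of two or more $f_I$ contains at least four variables that each occur in one factor only, and one of them is integrated out. Therefore the probability law

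$$\frac1{1+b_*}\Big(\operatorname{Law}(e)+\sum_{\mathcal F}b_{\mathcal F}G_{\mathcal F}\,p^{\otimes n}\Big)$$

has marginal $p^{\otimes J}$ on every such $J$. After the coordinates are divided by $\sigma$, it belongs to $\mathcal Q_3$.

With this noise and the signal $\pm a_0$, the law of $y$ is at least $(1+C)^{-1}\operatorname{Law}(X/\sigma)$. This holds for both signs. It remains to use $\|\tilde S-a_0\|^2+\|\tilde S+a_0\|^2\ge2a_0^2$. ∎

## 5. Proofs of the main results

### 5.1. The regression scheme

A polynomial of degree at most $q$ in the noise has the same expectation under $Q\in\mathcal Q_q$ as under the product law with the same marginal. So we first compute with independent noise.

Let $M_i=N_i^{-1}\sum_{k\in K_i}y_{k-1}\varepsilon_k$ and $V_i=V(z_i)$. The Lipschitz condition and Lemma 4.1 give

$$\Gamma_i=S(z_i)A_i+M_i+O(A_i/m),\quad |EA_i-V_i|\le Cn^{-1/2},\quad \|A_i-V_i\|_4+\|M_i\|_4\le Cn^{-1/4}, \tag{11}$$

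$$\|(A-EA,f)\|_2+\|(M,f)\|_2\le C\|f\|/\sqrt n,\qquad f\in L_2[0,1]. \tag{12}$$

Since $V\ge1$, we have $|\check S_T-S|\le|P_T\Gamma-SV|+|P_TA-V|$. The squares of the two terms on the right are polynomials of degree 4. Hence

$$R_4(\check S_T,S)\le C\big(T/n+\|V-P_TV\|^2+\|SV-P_T(SV)\|^2\big). \tag{13}$$

Now restart the process from zero at the beginning of each block $K_i$, and call the result $\tilde y$. Put $\eta_i=(V_iN_i)^{-1}\sum_{k\in K_i}\tilde y_{k-1}\varepsilon_k$. These variables are independent and centred, and

$$\|\eta_i\|_4\le Cn^{-1/4},\quad E\eta_i^2=\frac mn\big(1-S^2(z_i)+O(1/m)\big),\quad \|\eta_i-M_i/V_i\|_2\le Cn^{-1/2}. \tag{14}$$

The last bound holds because $y-\tilde y$ decays geometrically within a block.

Put $\varpi=Y-S-\eta$. For $w$ supported on $j\le C(n\ln n)^{1/3}$, put $\Upsilon(w)=\sum_jw_j\big((\eta,\phi_j)^2-\gamma(S)/n\big)$. We claim that for every $Q\in\mathcal Q_8$,

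$$E(\eta,f)^2\le\frac{C\|f\|^2}{n},\qquad E\|\varpi\|^2\le\frac Cn,\qquad E\Upsilon^2(w)\le\frac{C|w|^2\ln n}{n^2}. \tag{15}$$

The first bound follows from (14).

For the second, use $1_{\{A_i<1/2\}}\le4(A_i-V_i)^2$ and $|1/\max(A_i,1/2)-1/V_i|\le2|A_i-V_i|$. On block $i$ they give

$$|\varpi|\le C\big(1/m+(A_i-V_i)^2+M_i^2\big)+|\eta_i-M_i/V_i| .$$

Thus $\varpi^2$ is bounded by a polynomial of degree 8 with expectation at most $C/n$.

For the third, note that $\Upsilon^2(w)$ has degree 8. Integration by parts gives $\int(1-S^2)\phi_j^2=\gamma(S)+O(1/j)$. So (14) yields $nE(\eta,\phi_j)^2=\gamma(S)+O(1/j+j/m)$, and therefore $|E\Upsilon(w)|\le C|w|\sqrt{\ln n}/n$. As a quadratic form in the independent variables $n^{1/4}\eta_i$, $\Upsilon(w)$ has a matrix of Frobenius norm at most $C|w|/n$. Whittle's inequality bounds its variance, and (15) follows.

### 5.2. Proof of Proposition 2.1 and Theorem 3.1

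We follow the scheme of [2]. Write $\mathcal E=\mathcal E(\lambda,S)$, $\gamma=\gamma(S)$, $\theta_j=(S,\phi_j)$ and $\chi_j=(Y-S,\phi_j)$. Put $J_0=\|S\|^2+2(S,Y-S)$. Then

$$\|\hat S_\lambda-S\|^2-\mathcal E=-2\sum\lambda_j(1-\lambda_j)\theta_j\chi_j+\sum\lambda_j^2(\chi_j^2-\gamma/n),$$

$$J(\lambda)+J_0-\mathcal E=2\sum(1-\lambda_j)^2\theta_j\chi_j+\sum(\lambda_j^2-2\lambda_j)(\chi_j^2-\gamma/n)+\frac{2(\hat\gamma-\gamma)}n\sum\lambda_j .$$

By (15), each sum that is linear in $\chi$ has second moment at most $C\mathcal E/n$. Since $\|\lambda\circ\eta\|^2\le\mathcal E+|\Upsilon(\lambda^2)|$, for $|w_j|\le2\lambda_j$ we have

$$\Big|\sum w_j(\chi_j^2-\gamma/n)\Big|\le|\Upsilon(w)|+2|\Upsilon(\lambda^2)|+4\sqrt{\mathcal E}\,\|\varpi\|+4\|\varpi\|^2 .$$

Finally, $E|\hat\gamma-\gamma|\le2E|(S,Y-S)|+E\|Y-S\|^2\le Cn^{-1/2}$, and $\sum\lambda_j\le\sqrt n$.

So both differences are bounded in absolute value by $\sqrt{\mathcal E}X_\lambda+X$. Here $EX_\lambda^2\le C\ln n/n$, $EX\le C/n$, and $X\ge0$ does not depend on $\lambda$. By (3), $n\mathcal E\ge ce^{\sqrt{\ln n}/3}$. This proves Proposition 2.1.

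Put $\Xi=X+\sum_{\Lambda}X_\lambda^2$, so that $E\Xi\le C\ln^4n/n$. For $0<\delta\le1/2$, both differences are at most $\delta\mathcal E+\Xi/\delta$ in absolute value, simultaneously for all $\lambda$. Since $J(\hat\lambda)\le J(\lambda)$,

$$\|\hat S_*-S\|^2\le\frac{(1+\delta)^2}{1-\delta}\,\mathcal E(\lambda,S)+\frac{C\Xi}{\delta}.$$

Taking expectations and rescaling $\delta$ gives Theorem 3.1. Its last assertion follows with $\delta=1/\ln n$. ∎

### 5.3. Proof of Theorem 2.2

Let $g(u)=(1-|u|^\beta)_+$. We have $\|(1-\lambda)\circ S_0\|^2\le\omega^{-2\beta}\sum_{j>d}j^{2\beta}(S_0,\phi_j)^2=o(\omega/n)$. Hence

$$\mathcal E(\lambda,S_0)\sim\gamma(S_0)\frac{|\lambda|^2}{n}\sim\gamma(S_0)\frac\omega n\int_0^1g^2 . \tag{16}$$

*The case $q\ge8$.* By Theorem 3.1, $\hat S_*$ is safe. Apply that theorem and (16) to weights with parameters $(\beta,r_n')$, where $r_n'\to r'$. The upper limit of the risk ratio is then at most $(r'/r)^{1/(2\beta+1)}$. As $r'>0$ is arbitrary, $\mathcal I_q(S_0)=0$.

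*The lower bounds.* Let $\tilde S_n$ be safe. Fix $D$, $\delta$ and $(\psi_l)$, and take $B=[\omega/D]$ and $\mu=\ln n$. Since $\omega\le Cn^{1/5}$, Proposition 4.3 applies for large $n$. By (4), the signals $S_0+h_{l,\zeta}$ then lie in $\Theta$. Averaging over $\zeta$ removes the cross terms, so

$$2^{-B}\sum_\zeta\mathcal E(\lambda,S_0+h_{l,\zeta})=\frac{\mu^2}{n}\sum_b\sigma_b^2\|(1-\lambda)\circ\psi_{b,l}\|^2+o(a^2).$$

Let $\hat\psi(u)=\int\psi(t)e^{-2\pi\mathrm iut}dt$. The complex Fourier coefficient of $\psi_{b,l}$ at frequency $k$ has squared modulus $|\hat\psi_l(k/B)|^2/B$. Also $\lambda_j=g(2[j/2]/\omega)+o(1)$ uniformly in $j$. We apply Parseval's identity and Riemann sums for the compactly supported function $1-(1-g)^2$. Uniformly in $b$, this gives

$$\|(1-\lambda)\circ\psi_{b,l}\|^2\to\alpha_l^2:=\int\big(1-g(2u/D)\big)^2|\hat\psi_l(u)|^2du .$$

Thus (9) holds with $\alpha_l+o(1)$.

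Since $\hat\psi_1$ is analytic and nonzero, $\alpha_1<1$. For small $\delta$, (9) gives $R_3(\tilde S_n,S_0)\ge c\,\omega\ln^2n/n$. This proves the case $q\le3$.

For $R_7$, letting $n\to\infty$ and then $\delta\to0$ gives

$$\liminf_{n\to\infty}\frac n\omega R_7(\tilde S_n,S_0)\ge\frac{\gamma(S_0)}D\sum_{l=1}^D(1-\alpha_l)^2 . \tag{17}$$

The numbers $\alpha_l$ depend continuously on $\psi_l\in L_2[0,1]$. By approximation and Gram–Schmidt orthogonalization, (17) therefore holds for every orthonormal system in $L_2[0,1]$.

Take $\psi_l(t)=\sqrt2\sin(\pi lt)$. Then $|\hat\psi_l(u)|\le1/\big||u|-l/2\big|$. So the probability density $|\hat\psi_l|^2$ has mass at most $4/\sqrt D$ where $\big||u|-l/2\big|>\sqrt D$. Hence $\max_l|1-\alpha_l-g(l/D)|\to0$ as $D\to\infty$. The right side of (17) tends to $\gamma(S_0)\int_0^1g^2$. By (16), $\mathcal I_q(S_0)\ge1$ for $q\le7$.

*The upper bound for $q\ge4$.* Put $T=[\ln n]$, $\tau=T^{-1/2}$ and $\Psi_i=(1-S_0^2(z_i))(\Gamma_i-S_0(z_i)A_i)$. Let $\tilde S_n$ be the projection of $\hat S_\lambda$ on the ball in $L_2[0,1]$ with centre $S_0$ and radius

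$$\hat r=(1+\sqrt\tau)\|\lambda\circ\Psi\|+T\|P_T\Psi\| .$$

For $S\in\Theta$ put $\Delta=S-S_0$ and $\Delta^*=\Delta(1-S_0^2)/(1-S^2)$. By (11) and (14), under independent noise $\Psi-\Delta^*-\eta$ is the step function with values

$$(1-S_0^2(z_i))\Delta(z_i)(A_i-EA_i)+(S^2(z_i)-S_0^2(z_i))M_i,$$

up to a remainder of mean square norm $O(1/n)$. So (12) gives, for weights $0\le w_j\le1$,

$$E\|w\circ(\Psi-\Delta^*-\eta)\|^2\le C(1+|\Delta|_*^2|w|^2)/n . \tag{18}$$

The variables $\|\lambda\circ\Psi\|^2$ and $\|P_T\Psi\|^2$ are polynomials of degree 4. At $S=S_0$, the bounds (15) and (18) thus give

$$R_4(\tilde S_n,S_0)\le\sup_{\mathcal Q_4}E\hat r^2\le(1+o(1))\gamma(S_0)|\lambda|^2/n .$$

It remains to check that $\tilde S_n$ is safe. Let the noise be Gaussian and independent. All bounds below are uniform in $S$.

Suppose first that $|\Delta|_*>\tau$. The Lipschitz property gives $\|\Delta^*\|\ge c\tau^{3/2}$ and $\|\Delta^*-P_T\Delta^*\|\le C/T$. So $T\|P_T\Delta^*\|\ge2\ge\|\Delta\|$ for large $n$. The distance from $S$ to the ball is therefore at most $e_1=T\|P_T(\Psi-\Delta^*)\|$. Projections are contractions, so $\|\tilde S_n-S\|\le\|\hat S_\lambda-S\|+e_1$. Here $Ee_1^2\le CT^3/n=o(\mathcal E(\lambda,S))$.

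Suppose now that $|\Delta|_*\le\tau$. Then

$$\|\Delta^*-\Delta\|\le C\tau\|\Delta\|\le C\tau\big(\|\hat S_\lambda-S_0\|+\|\hat S_\lambda-S\|\big).$$

Since $\hat S_\lambda-S_0=\lambda\circ(\Delta+\eta+\varpi)-(1-\lambda)\circ S_0$, we get $\|\lambda\circ\Psi\|\ge(1-C\tau)\|\hat S_\lambda-S_0\|-e_2$, where

$$e_2=C\tau\|\hat S_\lambda-S\|+\|(1-\lambda)\circ S_0\|+\|\varpi\|+\|\lambda\circ(\Psi-\Delta^*-\eta)\| .$$

For large $n$, $(1+\sqrt\tau)(1-C\tau)\ge1$, and so $\|\tilde S_n-\hat S_\lambda\|\le2e_2$. By (15), (18) and Proposition 2.1, $Ee_2^2=o(\mathcal E(\lambda,S))$.

In both cases Proposition 2.1 shows that $\tilde S_n$ is safe. Hence $\mathcal I_q(S_0)\le1$ for $q\ge4$. ∎

### 5.4. Proof of Theorem 3.2

For $q\ge8$ use Theorem 3.1. For $q\le3$, the zero estimator gives the upper bound. Proposition 4.5 gives the lower bound, because $\min_\Lambda\mathcal E(\lambda,\pm a_0)\to0$.

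Let $4\le q\le7$. The upper bound follows from (13) with $T=[n^{1/3}]$.

For the lower bound take $S_0=0$, $D=1$ and $\delta=1/8$. Fix $\mu\ge1$ such that

$$K(\|\psi_1'\|^2+2\mu)+1\le\mu^2/4 .$$

Put $B=[b_0n^{1/3}]$. For a small fixed $b_0>0$ and large $n$, Proposition 4.3 applies, and all $h=h_{1,\zeta}$ lie in $\Theta$ by (4). For large $n$ the family $\Lambda$ contains weights with $\beta=1$ and $\mu B\le\omega\le2\mu B$. For these weights,

$$\mathcal E(\lambda,h)\le\|h'\|^2/\omega^2+\omega/n\le(\|\psi_1'\|^2+2\mu)B/n .$$

Suppose that $R_q(\tilde S,S)\le K\min_\Lambda\mathcal E(\lambda,S)+u/n$ on $\Theta$, with $0\le u\le B$. Then $R_G(\tilde S,h)\le\mu^2B/(4n)=a^2/4$ for every $\zeta$. By (10) and (3),

$$(1-\rho^2)B/20\le nR_q(\tilde S,0)\le Kn^{o(1)}+u .$$

Hence $u\ge cn^{1/3}$. ∎

### 5.5. Proof of Theorem 3.3

(i) Take $D=1$, $\delta=1/8$ and $B=[b_0v_n^{-1/(2\beta)}]$, with $0<b_0\le1$. Choose $\mu$ so that $a^2=4v_n$. Then $\mu^2\ge4nv_n/B\ge4$ and $\mu^2B\le Cnv_n=o(n^{1/3})$, so Proposition 4.3 applies for large $n$.

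By (4), $|h_{1,\zeta}|_*+|h_{1,\zeta}'|_*\to0$ and $\|h_{1,\zeta}^{(\beta)}\|\le Cb_0^\beta$. For small $b_0$ and large $n$, all the signals $S_0+h_{1,\zeta}$ therefore belong to $W_{\beta,r}$. Now (10) gives the result.

(ii) On $W_{\beta,r}$ the derivatives of order below $\beta$ are uniformly bounded. The chain rule then gives $\|V^{(\beta)}\|+\|(SV)^{(\beta)}\|\le C$. So the right side of (13) is at most $C(T/n+T^{-2\beta})\le Cv_n$.

For an infinitely differentiable signal, the last two terms in (13) decrease faster than any power of $T$. Since $T\ge n^{1/(3\beta)}$ for large $n$, they are $O(T/n)$. ∎

## 6. Conclusion

For the stable model (1), the robustness of improved estimation and model selection has two exact limits. Uniformly consistent estimation requires four-wise independent noise, and this already gives the usual rates for known smoothness. Sharp oracle inequalities and a first-order gain over the weighted LSE require eight-wise independence, and this is sufficient. Between the two limits, the best asymptotic ratio of the robust risk of a safe estimator to the white noise risk of the LSE is exactly one at every smooth interior signal.

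The least favourable noise laws depend on $n$ and are not claimed to be stationary. The results concern the leading term of the risk, so they do not exclude gains of smaller order, such as the one stated in [1].

## References

[1] Pchelintsev E., Povzun M. Robust signal processing in nonparametric autoregression

[2] Arkoun O., Brua J.-Y., Pergamenshchikov S. 2019 *Sequential Analysis* **38**(4) 437 (arXiv:1809.02241)

[3] Arkoun O., Brua J.-Y., Pergamenshchikov S. 2021 Efficient robust sequential analysis for autoregressive big data models, preprint hal-03154295

[4] Moulines E., Priouret P., Roueff F. 2005 *Annals of Statistics* **33** 2610

[5] Bradley R.C., Pruss A.R. 2009 *Stochastic Processes and their Applications* **119** 3300

[6] Brown L.D., Low M.G., Zhao L.H. 1997 *Annals of Statistics* **25** 2607

[7] Cai T.T. 2008 *Journal of Multivariate Analysis* **99** 421

[8] Whittle P. 1960 *Theory of Probability and its Applications* **5** 302

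[9] O'Donnell R., Zhao Y. 2018 On closeness to $k$-wise uniformity, arXiv:1806.03569

[10] O'Donnell R. 2014 *Analysis of Boolean Functions*, Cambridge University Press

[11] Chen M., Gao C., Ren Z. 2018 *Annals of Statistics* **46** 1932

[12] Alon N., Goldreich O., Mansour Y. 2003 *Information Processing Letters* **88** 107
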